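# The Least Crowding-Out of Initial Consumption at a Given Level of Investment Herding: An Adapted Control Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Wang and Zhao, a household with exponential utility consumes less when it imitates a leader's investment. Under full imitation, the loss is proportional to the square of the excess return rate $v$. Their decisions are deterministic. We allow adapted decisions, with no sign constraint on consumption, and study the least crowding-out of initial consumption compatible with a given expected average deviation from the leader. Suppose the leader holds a constant positive multiple $\kappa\neq1$ of the follower's rational position, and let $v\to\infty$ with the allowed deviation and all other parameters fixed. Deterministic investment always costs order $v^2$. We prove that with adapted investment the least cost has order $v^2$ if $\kappa<1/2$, has order $v$ if $\kappa=1/2$, and is bounded if $\kappa>1/2$. In the last case, an explicit feedback rule and a matching lower bound give the limit in closed form. If the multiple starts at $1/2$ with positive slope and stays above $1/2$, the order is $v^{2/3}$, and we find the exact constant.

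## 1 Introduction

A household that copies another household's portfolio holds a position that does not suit its own attitude to risk. It is then effectively poorer and consumes less. Wang and Zhao [1] quantify this *crowding-out effect* of *investment herding* by adding to the Merton problem [2] a penalty on the *average deviation* from a leading household. They show that the consumption crowded out is a weighted squared distance between the follower's actual and rational investment. Under full imitation, it is proportional to $v^2/\sigma^2$, where $v$ is the excess return rate and $\sigma$ is the volatility.

The average deviation was introduced in [3]. The work in [4] treats imitation of changes in decisions, and the work in [5] designs regulation that weakens herding. The solutions in [1, 3–5] are deterministic functions of time. These studies therefore leave open how much of the crowding-out is forced by staying close to the leader, and how much could be removed by reacting to realized returns.

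Several methods from other areas bear on this question. Quantile hedging [6] saves capital by abandoning a target on an unlikely event, and the work in [7] minimizes the long-run probability of underperforming a benchmark. The work in [8] converts a constraint in expectation into a controlled state variable. The logarithmic transformation [9] and the entropy bound in [10] relate quadratic control costs to probabilities. We borrow the ideas of [6, 8–10]. To our knowledge, the trade-off between crowding-out and average deviation over adapted decisions has not been determined before.

In this work, we bound this trade-off from both sides. To state the simplest case, let the leader hold a constant multiple $\kappa>1/2$, $\kappa\ne1$, of the follower's rational position. Let $\mathscr C^*(\Delta)$ be the least crowding-out of initial consumption when the expected average deviation is at most $\Delta$. Then

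$$
\lim_{v\to\infty}\mathscr C^*(\Delta)=\frac{(\kappa-1)^2}{\beta_1(2\kappa-1)}\,\ln\frac1{1-e^{-\Delta/\omega_0}},
$$

where $\beta_1$ is the follower's diminishing marginal coefficient and $\omega_0$ is an explicit constant. Thus the quadratic growth in $v$ can be removed entirely, but this constant cannot be improved. For more cautious leaders, we prove that growth of order $v^{2/3}$, $v$ or $v^2$ is necessary and sufficient, under the conditions of Theorem 5.

Section 2 defines the problem. Section 3 solves for consumption and constructs the investment decisions. Section 4 proves the lower bounds and the main theorem. Section 5 gives a numerical example, and Section 6 concludes.

## 2 Problem Definition

We use the market and preferences of [1]. The interest rate $r$, the rates $v$ and $\sigma$, the horizon $T$ and the decay coefficient $\rho$ are positive. Let $B$ be a Brownian motion with its augmented filtration, and put $\lambda=v/\sigma$. The follower $\mathsf H_1$ and the leader $\mathsf H_2$ have risk aversion coefficients $\alpha_i>0$ and diminishing marginal coefficients $\beta_i>0$. We write $\alpha=\alpha_1$ and $\beta=\beta_1$, and $\gamma>0$ is the follower's consumption weight.

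The follower's investment $I$ and consumption $C$ are *admissible* if they are progressively measurable, $\mathbb E\int_0^TI^2dt<\infty$, and $\int_0^T|C|dt<\infty$ almost surely. Positivity of consumption is assumed in [1] but is not enforced in its solution, and we do not impose it. The fund, with $X_0$ given, and the expected utility are

$$
dX=(rX+vI-C)\,dt+\sigma I\,dB,\qquad
\bar J(I,C)=-\mathbb E\Big[\frac{e^{-\alpha X_T}}\alpha+\frac\gamma\beta\int_0^Te^{-\rho rt-\beta C_t}dt\Big].
$$

### 2.1 The Leading Household's Decision

With adapted consumption, the rational investment of $\mathsf H_i$ is

$$
\bar I_i(t)=\frac{v\,\tau_i(t)}{\sigma^2},\qquad
\tau_i(t)=\frac{e^{-r(T-t)}}{\alpha_i}+\frac{1-e^{-r(T-t)}}{r\beta_i}.
$$

This classical fact is recovered in Theorem 1. We assume that the leader invests $I_2(t)=\kappa(t)\bar I_1(t)$, where $\kappa\in C^1[0,T]$ is positive, deterministic and independent of $v$.

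A rational leader has $\kappa=\tau_2/\tau_1$. This is the constant $\alpha_1/\alpha_2$ when $\alpha_1/\alpha_2=\beta_1/\beta_2$, as for the coefficients used in the experiments of [1]. The leader's decision derived in [1] is also covered, with $\kappa=e^{r(t-T)}/(\alpha_2\tau_1)$.

**Table 1: Notations.** Only $u$ may depend on $v$.

| Notation | Meaning |
|---|---|
| $u=I/\bar I_1$ | Relative investment |
| $\delta=\kappa-1$ | Gap between the households |
| $p(t)=e^{-rt}\tau_1(t)/\tau_1(0)$ | Discounted risk tolerance |
| $m=-p'/p=1/(\beta\tau_1)$ | Decay rate of $p$ |
| $w(t)=e^{\rho r(T-t)}\tau_1(t)^2/\sigma^2$, $\ \omega=w\delta^2$ | Deviation weights |
| $\kappa_0,\ \omega_0$ | Values at $t=0$ |
| $\omega_{\min},\ \omega_{\max}$ | Extremes of $\omega$ on $[0,T]$ |
| $G(t)=\int_0^tp\,(\kappa-\frac12)\,ds$ | Expected surplus from copying |
| $\Gamma=\max_{[0,T]}(-G)$ | Largest expected shortfall |

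### 2.2 The Following Household's Optimization Problem

The expected average deviation is

$$
D=\frac12\,\mathbb E\int_0^Te^{\rho r(T-t)}(I-I_2)^2dt=\frac{\lambda^2}2\,\mathbb E\int_0^Tw\,(u-\kappa)^2dt .
$$

We write $D[0,t]$ for the part accrued by time $t$.

Herding does not restrict consumption. We therefore call an admissible pair $(I,C)$ a *plan* if $\bar J(I,C)$ is finite and $C$ maximizes $\bar J(I,\cdot)$. Its *crowding-out consumption* is $\mathscr C=\bar C_0-C_0$, where $\bar C$ is the rational consumption. Theorem 1 shows that this is well defined. For $\Delta>0$, we study

$$
\mathscr C^*(\Delta)=\inf\{\mathscr C:\ \text{plans with }D\le\Delta\}.
$$

We denote by $\mathscr C^{\det}(\Delta)$ the same infimum over plans with deterministic $I$.

## 3 The Solutions of the Consumption and Investment Decisions

### 3.1 The Consumption Decision

We first reduce the problem to keeping one process nonnegative. Given $u$, a constant $K_0$ and a progressive process $n$ with $\int_0^T n^2dt<\infty$, define the *reserve*

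$$
K_t=K_0+\lambda\int_0^tp\,(u-n)\,dB+\lambda^2\int_0^tp\Big(u-\frac12-\frac{n^2}2\Big)ds. \tag{1}
$$

**Theorem 1.**

(a) *Each admissible $I$ with $\sup_C\bar J(I,C)>-\infty$ belongs to a unique plan, whose consumption has a continuous version. The plan with $I=\bar I_1$ attains the maximum $\bar J_{\max}<0$ of $\bar J$, and every plan has $\bar J=\bar J_{\max}e^{\beta\mathscr C}$.*

(b) *For every plan there is an $n$ such that the reserve with $K_0=\beta\mathscr C$ is nonnegative on $[0,T]$.*

(c) *If $u,n$ are bounded and $K_T\ge0$, there is a plan with investment $u\bar I_1$ and $\beta\mathscr C\le K_0$.*

(d) *If $I$ is deterministic, then $\beta\mathscr C=\frac{\lambda^2}2\int_0^Tp\,(u-1)^2dt$.*

*Proof.* Let $\nu$ be the probability measure on $[0,T]$ with $\nu([t,T])=p(t)$. It has density $e^{-rt}/(\beta\tau_1(0))$ on $[0,T)$ and an atom $e^{-rT}/(\alpha\tau_1(0))$ at $T$. For a continuous semimartingale $Y$ and $t\le t'$, integration by parts gives

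$$
\int_t^{t'}p\,dY=\int_{[t,T]}(Y_{s\wedge t'}-Y_t)\,\nu(ds). \tag{2}
$$

Put $M_t=\gamma e^{(1-\rho)rt-\beta C_t}$ for $t<T$ and $M_T=e^{rT-\alpha X_T}$. Let $\ell=\ln M$ and $W_t=B_t+\lambda t$. The utility and the integrated fund equation become

$$
\bar J=-\tau_1(0)\,\mathbb E\int e^{\ell}d\nu,\qquad
\int\ell\,d\nu=\xi:=c_0-\lambda\int_0^Tpu\,dW. \tag{3}
$$

Here $c_0$ is a constant that does not depend on the decisions, and $\xi\in L^2(\mathbb P)$. Choosing $C$ amounts to choosing a progressive $\ell$ subject to (3). We may relax the constraint to $\int\ell\,d\nu\ge\xi$, because lowering $\ell_T$ restores equality and raises $\bar J$.

*Existence.* Since $(\ell^+)^2\le e^\ell$ and $\int|\ell|d\nu\le2\int\ell^+d\nu-\xi$, a bound on $\mathbb E\int e^\ell d\nu$ bounds $\int|\ell|d\nu$ in $L^2(\mathbb P)$. Komlós's theorem [11] states that an $L^1$-bounded sequence has a subsequence whose averages converge almost everywhere to an integrable limit. Apply it on $\mathbb P\otimes\nu$ to an optimizing sequence. The averages remain optimizing by convexity, and their positive parts converge in $L^1$. Along a further subsequence, Fatou's lemma for the negative parts shows that the limit satisfies the relaxed constraint. Fatou's lemma also shows that it is optimal. Strict convexity gives uniqueness.

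*The Euler equation.* Perturb the optimal $\ell$ by a bounded progressive $b$ on $[0,T)$, and offset the change at $T$. This gives $\mathbb E\int_{[0,T)}(M_t-M_T)b_t\,\nu(dt)=0$. Hence $M$ has a version that is a positive continuous martingale, and $\bar J=-\tau_1(0)M_0$.

Conversely, suppose $M$ satisfies (3) and is a square-integrable martingale. For a competitor $\ell'$ of finite utility that satisfies (3),

$$
\mathbb E\int(e^{\ell'}-e^\ell)d\nu\ge\mathbb E\int M(\ell'-\ell)d\nu=\mathbb E\Big[M_T\int(\ell'-\ell)d\nu\Big]=0 ,
$$

so $M$ is optimal.

*The reserve.* Put $\bar\ell=c_0-\frac{\lambda^2}2\int_0^Tp\,dt$. If $dM=-\lambda nM\,dB$ and $K_0=\ell_0-\bar\ell$, then (1) and (2) give

$$
\int\ell\,d\nu-\xi=K_T. \tag{4}
$$

For a plan, such an $n$ exists by martingale representation, and $K_T=0$. Let $\mathbb Q$ have density process $L_t=e^{-\lambda B_t-\lambda^2t/2}$, so that $N=M/L$ is a $\mathbb Q$-martingale. By (2),

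$$
K_t=K_t-K_T=-\lambda\int_t^Tp\,(u-1)\,dW-\int_{[t,T]}\ln\frac{N_s}{N_t}\,\nu(ds).
$$

The stochastic integral is a $\mathbb Q$-martingale increment, since $\mathbb E_{\mathbb Q}(\int u^2dt)^{1/2}<\infty$ by the Cauchy–Schwarz inequality. Using $\ln y\le y-1$ and conditioning under $\mathbb Q$ at time $t$, we obtain $K_t\ge0$.

For deterministic $u$, take $n=u$ and $K_0=\frac{\lambda^2}2\int p(u-1)^2dt$. Then $K_T=0$ and $M$ is a lognormal martingale, so it is optimal. In particular, $u\equiv1$ attains the least possible value $K_0=0$ and is rational. It follows that $K_0=\ell_0-\bar\ell=\beta\mathscr C$ for every plan. This proves (a), (b) and (d).

For (c), the martingale with $M_0=e^{\bar\ell+K_0}$ and $dM=-\lambda nM\,dB$ satisfies the relaxed constraint by (4). The optimal consumption does at least as well. ∎

Part (a) shows that $\mathscr C$ also measures the loss of expected utility. Hence any maximizer of the herding objective $\bar J-\theta D$ of [1] over adapted decisions has the least crowding-out for its own deviation.

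Part (d) is the counterpart of [1, Theorem 3]. The weights differ because consumption is now adapted. By the triangle inequality, for fixed $\Delta$ and $v\to\infty$,

$$
\beta\mathscr C^{\det}(\Delta)=\frac{\lambda^2}2\int_0^Tp\,\delta^2dt+O(\lambda). \tag{5}
$$

### 3.2 The Investment Decision

Put $a=K/p$, $\zeta=u-n$ and $q=n-1$. Then $a_0=K_0$, and (1) becomes

$$
da=ma\,dt+\lambda^2\Big(\zeta-\frac{q^2}2\Big)dt+\lambda\zeta\,dB,\qquad u=1+\zeta+q. \tag{6}
$$

We use two rules. The *copy-and-exit rule* takes $u=\kappa$ and $n=0$ until $K$ reaches zero. It then takes $u=n=1$, which keeps $K$ at zero. Before the exit, $K$ has the increments of

$$
R_t=\lambda\int_0^tp\kappa\,dB+\lambda^2G(t).
$$

The deviation of this rule is at most $\frac12\lambda^2T\omega_{\max}$ times the probability of exit.

The second rule leaves the leader gradually as the reserve falls.

**Theorem 2.** *Let $h\in C^{1,2}([0,T)\times(0,\infty))$ satisfy $0<h\le1$ and $h_a\ge0$, and let $h\to0$ as $a\downarrow0$, locally uniformly in $t$. Put*

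$$
g=\frac{h_a}h,\qquad q=\frac{\delta}{\kappa+\delta^2g},\qquad\zeta=\delta q,\qquad Z=g\zeta\in[0,1), \tag{7}
$$

*and suppose that*

$$
\mathcal Lh:=h_t+ma\,h_a+\frac{\lambda^2q^2}2\big[\delta^2h_{aa}+(2\kappa-1)h_a\big]\ge0 .
$$

*Then for each $a_0>0$ there is a plan with $I=Z\bar I_1+(1-Z)I_2$ and*

$$
\beta\mathscr C\le a_0,\qquad D=\frac{\lambda^2}2\mathbb E\int_0^T\omega Z^2dt,\qquad\frac{\lambda^2}2\mathbb E\int_0^TZ^2dt\le-\ln h(0,a_0).
$$

*Proof.* Insert (7) into (6). The functions $q$ and $\zeta$ are bounded and locally Lipschitz in $a>0$, so a unique solution exists until time $T$ or until it reaches zero. We have $u=1+\kappa q=\kappa-\delta Z$. From $\delta=q(\kappa+\delta^2g)$ we get

$$
\zeta-\frac{q^2}2=\frac{2\kappa-1}2q^2+g\zeta^2 . \tag{8}
$$

Itô's formula then gives

$$
d\ln h(t,a_t)=\Big(\frac{\mathcal Lh}h+\frac{\lambda^2Z^2}2\Big)dt+\lambda Z\,dB. \tag{9}
$$

The drift is nonnegative and $Z$ is bounded, so $\ln h$ cannot tend to $-\infty$. Thus $a>0$ on $[0,T)$, and $K_T\ge0$ by continuity. Theorem 1(c) supplies the plan. Taking expectations in (9) and using $h\le1$ proves the last inequality. ∎

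The weight $Z$ plays the role of the investment opinion of [3], but it now responds to returns. Let $\Phi$ be the standard normal distribution function, and define

$$
\Sigma(t)=\Big(\int_t^Tp^2ds\Big)^{1/2},\qquad b(y)=\frac{\Sigma(0)}2\,\Phi^{-1}\Big(\frac{1+e^{-y}}2\Big).
$$

**Theorem 3.** *Let $\kappa$ be constant. For every $v>0$ and $\Delta>0$,*

$$
\beta\mathscr C^*(\Delta)\le\frac{(\kappa-1)^2}{2\kappa-1}\ln\frac1{1-e^{-\Delta/\omega_{\max}}}\quad\text{if }\kappa>\tfrac12,\ \kappa\ne1, \tag{10}
$$

*and $\beta\mathscr C^*(\Delta)\le\lambda\,b(\Delta/\omega_{\max})$ if $\kappa=\frac12$.*

*Proof.* In the first case, take $h=1-e^{-\mu a}$ with $\mu=(2\kappa-1)/\delta^2$. Then $\mathcal Lh=ma\,h_a\ge0$.

In the second case, take $h=2\Phi\big(2p(t)a/(\lambda\Sigma(t))\big)-1$. Then $h_t+ma\,h_a=-\lambda^2h_{aa}/8$. Since $0\le\zeta\le\frac12$ and $h_{aa}\le0$, we have $\mathcal Lh=\frac{\lambda^2}2(\zeta^2-\frac14)h_{aa}\ge0$.

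In both cases, apply Theorem 2 with $h(0,a_0)=e^{-\Delta/\omega_{\max}}$. ∎

The rule behind (10) is explicit: $Z=(2\kappa-1)/(\kappa e^{\mu a}+\kappa-1)$.

## 4 The Least Crowding-Out Effect of Investment Herding

In this section, all limits are taken as $v\to\infty$ with the other parameters fixed, unless stated otherwise. When $\kappa_0>\frac12$ and $\kappa_0\ne1$, put

$$
\mu=\frac{2\kappa_0-1}{(\kappa_0-1)^2},\qquad F(\Delta)=\frac1\mu\ln\frac1{1-e^{-\Delta/\omega_0}} .
$$

### 4.1 The Lower Bounds

**Theorem 4.**

(a) *For every $v$, $\ \beta\mathscr C^*(\Delta)\ge\lambda^2\Gamma-\lambda\big(2\Delta\int_0^Tp^2/w\,dt\big)^{1/2}$.*

(b) *Consider plans with $D$ bounded as $\lambda\to\infty$. For any deterministic $t_\lambda\in(0,T]$ and $y_\lambda\to\infty$,*

$$
\mathbb P\Big(\min_{t\le t_\lambda}R_t\ge-\beta\mathscr C-y_\lambda\Big)\ge e^{-H-o(1)},\qquad H:=\frac{\lambda^2}2\mathbb E\int_0^{t_\lambda}\frac{(u-\kappa)^2}{\kappa^2}dt.
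$$

(c) *If $\kappa_0>\frac12$ and $\kappa_0\ne1$, then $\liminf\beta\mathscr C^*(\Delta)\ge F(\Delta)$.*

*Proof.* Take a plan, with its reserve $K$ and martingale $M$ from Theorem 1. By (1) and (2),

$$
0\le K_t=\beta\mathscr C+R_t+\lambda^2\int_0^tp(u-\kappa)ds+\lambda\int_0^tp(u-\kappa)dB+\int\ln\frac{M_{s\wedge t}}{M_0}\nu(ds). \tag{11}
$$

**(a)** Since $\ln y\le y-1$, the last term is at most a random variable of mean zero. Take expectations at a time where $G(t)=-\Gamma$, and apply the Cauchy–Schwarz inequality to the $ds$ integral.

**(b)** The $dB$ integral displayed in (11) is a martingale bounded in $L^2$, uniformly in $\lambda$. The last term is at most $\max_s\ln(M_s/M_0)$, which exceeds $y$ with probability at most $e^{-y}$. So, with probability tending to one, the sum of these two terms stays below $y_\lambda$ on $[0,T]$.

Since $p\kappa$ is $C^1$, we may regard $R$ as a functional of the path of $B$. The second and third terms on the right of (11) together equal this functional evaluated at

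$$
\hat B_t=B_t+\lambda\int_0^t\frac{u-\kappa}{\kappa}\,ds.
$$

Let $E$ be the set of paths on $[0,t_\lambda]$ defining the event in (b). We have shown that $\pi:=\mathbb P(\hat B\in E)\to1$.

For progressive $f$, the law of $B+\int f\,ds$ has relative entropy at most $\frac12\mathbb E\int f^2ds$ with respect to Wiener measure [10]. Applying this to $\hat B$ and passing to the partition $\{E,E^c\}$ gives

$$
H\ge\pi\ln\frac1{\mathbb P(B\in E)}+\pi\ln\pi+(1-\pi)\ln(1-\pi).
$$

As $H$ is bounded and $\pi\to1$, the claim follows.

**(c)** Consider plans with $D\le\Delta$. In this part, write $\delta=\kappa_0-1$, $x=u-\kappa_0=\zeta+q-\delta$ and $t_1=1/\lambda$. Since $\lambda^2\int_0^{t_1}(\kappa-\kappa_0)^2dt\to0$ and $w$ is continuous,

$$
\Lambda:=\frac{\lambda^2}{2\delta^2}\,\mathbb E\int_0^{t_1}x^2dt\le\frac\Delta{\omega_0}+o(1). \tag{12}
$$

We first show that the reserve must become large quickly. Let $j=\max(2,16/\delta^2)$. Using $j^2\zeta^2/4-j\zeta\ge-1$ and $\zeta^2+q^2\ge\delta^2/4-x^2/2$, we get

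$$
-j\zeta+\frac{jq^2}2+\frac{j^2\zeta^2}2\ \ge\ \frac j2(\zeta^2+q^2)-1\ \ge\ 1-\frac{jx^2}4 .
$$

By (6), the drift of $e^{-ja_t}\in(0,1]$ is therefore at least $\lambda^2(e^{-ja_t}-jx^2/4)-m$. Localization and (12) give $\lambda^2\,\mathbb E\int_0^{t_1}e^{-ja_t}dt=O(1)$. So there are deterministic times $t'\le t_1$ with $\mathbb Ee^{-ja_{t'}}=O(1/\lambda)$, and $a_{t'}\to\infty$ in probability.

Next, we bound the deviation needed for this growth. Fix $\varepsilon>0$, and put

$$
\varphi(a)=-\ln\big(1-e^{-\mu(a+\varepsilon)}\big),\qquad g=-\varphi'>0.
$$

Then $\varphi''=g^2+\mu g$ and $ag\le1$. Expanding the squares, with $\mu=(1+2\delta)/\delta^2$, verifies the identity

$$
\frac{x^2}{\delta^2}-2g\Big(\zeta-\frac{q^2}2\Big)+(g^2+\mu g)\zeta^2=\Big(\frac x\delta+g\zeta\Big)^2+g\Big(q-\frac\zeta\delta\Big)^2 . \tag{13}
$$

The right side is nonnegative, so the drift of $\varphi(a_t)$ is at least $-m-\lambda^2x^2/(2\delta^2)$. The function $\varphi$ is bounded on $[0,\infty)$ and vanishes at infinity. Localization gives

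$$
\varphi(a_0)\le\mathbb E\varphi(a_{t'})+\Lambda+t_1\max m\le\Delta/\omega_0+o(1).
$$

Thus $\beta\mathscr C=a_0\ge F(\Delta)-\varepsilon-o(1)$. Let $\varepsilon\downarrow0$. ∎

Both squares in (13) vanish exactly for controls of the form (7), which explains that choice.

### 4.2 The Least Crowding-Out Consumption

For $k>0$, let

$$
\Psi_k(y)=\mathbb P\Big(\sup_{s\ge0}(B_s-ks^2)\le2y\Big).
$$

This function is continuous and strictly increasing from $0$ to $1$ on $[0,\infty)$, and $\Psi_k(y)=\Psi_1(k^{1/3}y)$ by scaling. The law of this supremum is computed in terms of Airy functions in [12].

**Theorem 5.** *Fix $\Delta>0$ and let $v\to\infty$.*

(i) *If $\kappa_0>\frac12$, $\kappa_0\ne1$ and $G>0$ on $(0,T]$, then*
$$\beta\mathscr C^*(\Delta)\to F(\Delta).$$

(ii) *If $\kappa_0=\frac12$, $\kappa'(0)=k>0$ and $\kappa>\frac12$ on $(0,T]$, then*
$$\lambda^{-2/3}\beta\mathscr C^*(\Delta)\to\Psi_k^{-1}(e^{-\Delta/\omega_0}).$$

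(iii) *If $\kappa\equiv\frac12$, then*
$$b(\Delta/\omega_{\min})-o(1)\le\lambda^{-1}\beta\mathscr C^*(\Delta)\le b(\Delta/\omega_{\max}).$$

(iv) *For every $\kappa$,*
$$\beta\mathscr C^*(\Delta)=\Gamma\lambda^2+O\big(\lambda\sqrt{\ln\lambda}\big).$$
*Hence the growth is quadratic if and only if $G$ takes a negative value.*

*Proof.* **(i)** The lower bound is Theorem 4(c). For the upper bound, fix $a_0>F(\Delta)$, and put $t_1=1/\lambda$ and $h=1-e^{-\mu a}$. On $[0,t_1]$, use (7) with the constant $\kappa_0$ in place of $\kappa$. Afterwards, use the copy-and-exit rule. Theorem 1(c) gives a plan with $\beta\mathscr C\le a_0$. By Theorem 2 and the estimate preceding (12),

$$
\limsup D[0,t_1]\le-\omega_0\ln h(a_0)<\Delta .
$$

It remains to show that the probability of exit is $o(\lambda^{-2})$. Below, the $c_i$ are positive constants independent of $\lambda$.

On $[0,t_1]$, consider $Y=\mu a+\ln h(a)\le\mu a$. By (8) and (9), its drift is at least $\frac{\lambda^2}2[\mu(2\kappa_0-1)q^2+Z^2]$. Since $q=(\kappa_0-1)(1-Z)/\kappa_0$, this is at least $c_1\lambda^2$. Its diffusion coefficient $\lambda(\mu\zeta+Z)$ is $O(\lambda)$. By the exponential martingale inequality, $K_{t_1}\ge c_2\lambda$ outside an event of probability $O(e^{-c_3\lambda})$.

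Since $G'(0)>0$ and $G>0$ on $(0,T]$, for large $\lambda$ we have

$$
G(t)-G(t_1)\ge c_4\int_{t_1}^tp^2\kappa^2ds\qquad(t_1\le t\le T).
$$

The same inequality bounds the conditional probability of exit by $e^{-2c_4K_{t_1}}$. So the probability of exit is exponentially small in $\lambda$, and $D\le\Delta$ for large $\lambda$.

**(ii)** Put $y^*=\Psi_k^{-1}(e^{-\Delta/\omega_0})$. Consider plans with bounded $D$ and $\beta\mathscr C\le y\lambda^{2/3}$, along any sequence $\lambda\to\infty$. Apply Theorem 4(b) with $t_\lambda=S\lambda^{-2/3}$ and $y_\lambda=\lambda^{1/3}$. The process $\lambda^{-2/3}R_{s\lambda^{-2/3}}$ converges in law on $[0,S]$ to $(B_s+ks^2)/2$. Also, $H=(1+o(1))D[0,t_\lambda]/\omega_0$, because $w(0)\kappa_0^2=\omega_0$. Letting $\lambda\to\infty$ and then $S\to\infty$ gives

$$
\liminf D[0,\varepsilon]\ge-\omega_0\ln\Psi_k(y)\qquad\text{for every }\varepsilon\in(0,T]. \tag{14}
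$$

If $D\le\Delta$, this forces $y\ge y^*$, which is the lower bound.

For the upper bound, fix $y>y^*$ and $k'\in(0,k)$. Put $\tilde\mu(t)=8k'\min(t,t_0)$ for $t\ge0$. Since $(2\kappa-1)/\delta^2=8kt+o(t)$ and $\kappa>\frac12$ on $(0,T]$, we can choose $t_0>0$ so small that $2\kappa-1\ge\tilde\mu\delta^2$ on $[0,T]$ and $\kappa\le1$ on $[0,t_0]$. Define

$$
h(t,a)=\mathbb P\Big(a+\frac\lambda2(B_s-B_t)+\frac{\lambda^2}8\int_t^s\tilde\mu>0\ \text{ for all }s\in[t,\infty)\Big).
$$

This survival probability is positive and nondecreasing in $a$. It is a classical solution of

$$
h_t+\frac{\lambda^2}8(h_{aa}+\tilde\mu h_a)=0,
$$

which a time-dependent shift of $a$ reduces to the backward heat equation. Since $\tilde\mu$ is nondecreasing, $h_t\ge0$. For $t\ge t_0$ we have $h=1-e^{-\tilde\mu(t_0)a}$, so $h_t=0$ there, and $h\to0$ uniformly in $t$ as $a\downarrow0$. For $t\le t_0$ we have $0\le\zeta\le\delta^2/\kappa\le\frac12$. Therefore

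$$
\mathcal Lh\ge h_t+\frac{\lambda^2\zeta^2}2(h_{aa}+\tilde\mu h_a)=(1-4\zeta^2)h_t\ge0 .
$$

Apply Theorem 2 with $a_0=y\lambda^{2/3}$. By scaling, $h(0,a_0)$ is the probability that

$$
y+\tfrac12B_s+k'\int_0^s\min(s',t_0\lambda^{2/3})\,ds'>0\quad\text{for all }s\ge0.
$$

Since $B_s/s\to0$ almost surely, this probability increases to $\Psi_{k'}(y)$. Hence

$$
A:=\frac{\lambda^2}2\mathbb E\int_0^TZ^2dt\le-\ln\Psi_{k'}(y)+o(1).
$$

In particular, $D$ is bounded and (14) applies to these plans. With $\omega_\varepsilon=\max_{[0,\varepsilon]}\omega$, splitting the deviation at time $\varepsilon$ gives

$$
D\le\omega_\varepsilon A+\omega_{\max}\big(A-D[0,\varepsilon]/\omega_\varepsilon\big).
$$

Use (14) and let $\varepsilon\downarrow0$ to obtain

$$
\limsup D\le-\omega_0\ln\Psi_{k'}(y)+\omega_{\max}\ln\frac{\Psi_k(y)}{\Psi_{k'}(y)} .
$$

For $k'$ close to $k$, the right side is less than $\Delta$.

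**(iii)** The upper bound is in Theorem 3. For the lower bound, apply Theorem 4(b) with $t_\lambda=T$ and $y_\lambda=\sqrt\lambda$. Here $w\kappa^2=\omega$, so $H\le\Delta/\omega_{\min}$. Since $G\equiv0$, the reflection principle gives

$$
2\Phi\Big(\frac{2(\beta\mathscr C+\sqrt\lambda)}{\lambda\Sigma(0)}\Big)-1\ge e^{-\Delta/\omega_{\min}-o(1)},
$$

which is the claim.

**(iv)** The lower bound is Theorem 4(a). For the upper bound, use the copy-and-exit rule with

$$
K_0=\lambda^2\Gamma+\lambda\Big(6\ln\lambda\int_0^Tp^2\kappa^2dt\Big)^{1/2}.
$$

The probability of exit is at most $\lambda^{-3}$, so $D=O(1/\lambda)$. Theorem 1(c) completes the proof. ∎

### 4.3 The Influence of Parameters on the Least Crowding-Out Consumption

**Risk Aversion:** The certainty-equivalent gain of the follower's rational position is half of its expected gain. Thus $G$ compares the *expected* gain from copying with the *certainty-equivalent* gain from rational investment, which is why the threshold is $\frac12$. By (iv), only a shortfall in expected gain produces quadratic crowding-out. The cost of the leader's risk comes from rare bad paths, and leaving the leader on those paths adds little expected deviation.

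For constant $\kappa\ne1$, (5) and Theorem 5 give

$$
\frac{\mathscr C^*(\Delta)}{\mathscr C^{\det}(\Delta)}\to\frac{(1-2\kappa)^+}{(1-\kappa)^2}.
$$

With a rational leader, the coefficients $\alpha_1=\beta_1=0.2$ and $\alpha_2=\beta_2=0.4$ used in [1] fall exactly in the critical case (iii).

**Excess Return Rate:** Let $\kappa>\frac12$ be constant, $\kappa\ne1$, and suppose $\alpha_1\ge r\beta_1$. Then $\tau_1$ is nonincreasing and $\omega_{\max}=\omega_0$. Theorems 3 and 5 give the exact worst case over all excess return rates:

$$
\sup_{v>0}\mathscr C^*(\Delta)=F(\Delta)/\beta_1 .
$$

**Volatility:** For the same $\kappa$, let $\sigma\downarrow0$ with $v$ and $\Delta$ fixed. The bound (10) is $O(\ln(1/\sigma))$, whereas $\mathscr C^{\det}(\Delta)$ has order $\sigma^{-2}$ by Theorem 1(d).

These comparisons hold the deviation fixed. Those in [1] hold the herd coefficient $\theta$ fixed and concern deterministic decisions, so our results do not contradict them.

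## 5 Numerical Example

Theorem 3 is not asymptotic, so it can be evaluated within the parameter ranges of [1]. We exchange the two households of that paper and take $\alpha_1=\beta_1=0.4$ and $\alpha_2=\beta_2=0.2$, so that a rational leader has $\kappa=2$. We set $r=0.01$, $\sigma=0.1$, $\rho=1$ and $T=10$.

A follower who ignores the leader has deviation $\bar D=\frac{\lambda^2}2\int_0^T\omega\,dt$. We allow a quarter of this, $\Delta=\bar D/4\approx0.458\,\lambda^2\omega_0$. Since $p\ge\omega/\omega_0$ for these parameters, Theorem 1(d) and the triangle inequality give

$$
\beta\mathscr C^{\det}(\Delta)\ge\big(\sqrt{\bar D}-\sqrt\Delta\big)^2/\omega_0.
$$

Table 2 compares this bound with (10).

**Table 2: Crowding-out consumption at the same allowed deviation.**

| Excess return rate $v$ | 0.10 | 0.15 | 0.20 | 0.25 |
|---|---|---|---|---|
| Any deterministic investment, at least | 1.14 | 2.57 | 4.58 | 7.15 |
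| The rule of Theorem 3, at most | 0.84 | 0.37 | 0.15 | 0.05 |

At this fixed relative level of herding, the deterministic crowding-out grows quadratically in $v$, while the least adapted crowding-out is exponentially small in $v^2$.

## 6 Conclusion

We have studied how much initial consumption a household with exponential utility must give up to stay within a given expected deviation of a leader. Deterministic investment forces a loss of order $v^2$ whenever the leader's position differs from the follower's rational one. With adapted investment, this order remains necessary exactly when the expected surplus $G$ from copying becomes negative. Under the other conditions of Theorem 5, the order is $v$, $v^{2/3}$ or $1$.

The leading constants are exact except in the linear case, where we give two-sided bounds. For a rational leader, $\kappa$ is constant or has a nowhere vanishing derivative. Theorem 5 therefore determines the order except when $\Gamma=0$ and either $\kappa_0=1$, or $\kappa_0>\frac12$ with $G(T)=0$. In these boundary cases we have proved only (iv).
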